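# Exact Error Floor and Recovery Threshold for PCA in Non-Isotropic and Data-Dependent Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** Vaswani and Narayanamurthy bounded the error of Principal Component Analysis (PCA) when the noise has both a non-isotropic and a data-dependent part. Their bound has a floor that does not vanish as the sample size grows. We determine the worst-case floor exactly, together with the noise level at which recovery breaks down. Below this level, the SVD attains the floor up to a finite sample term, and no estimator has a smaller floor. Above it, every estimator can be forced to be nearly orthogonal to a signal direction. The guarantee depends only logarithmically on the ambient dimension and allows the noise to adapt to past data. For Gaussian signals, we also show that a reweighted SVD works beyond the threshold, with a floor that is free of the condition number $f$. At a fixed noise level and subspace dimension $r$, this takes $f^{O(r)}$ samples, and $f^{\Omega(r)}$ samples are necessary.

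## 1 Introduction

PCA estimates a low-dimensional signal subspace from noisy vectors. When the noise is isotropic and uncorrelated with the signal, enough samples make the error arbitrarily small. When it is non-isotropic or depends on the signal, an error floor remains. Vaswani and Narayanamurthy [1] bounded this floor and the accompanying sampling error. This paper finds the exact floor and asks when another estimator can go below it.

*Notation.* We write $A'$ for the transpose, $\|\cdot\|$ for the Euclidean or operator norm, and $\mathbf e_j$ for the standard basis vectors. A basis matrix $P$ has orthonormal columns, and $P_\perp$ spans their orthogonal complement. The largest principal angle between two $r$-dimensional subspaces is $\Theta(\hat P,P)$. It is a metric, and the error measure of [1] is $\mathrm{SE}=\sin\Theta$. The letters $C,c$ denote positive constants that depend at most on the tail parameter $\eta$ below.

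*Problem Setting.* For $t=1,\dots,\alpha$, we observe
$$y_t=\ell_t+w_t+v_t,\qquad \ell_t=Pa_t,\qquad w_t=M_t\ell_t .$$
Here $P$ is an $n\times r$ basis matrix with $r<n$, the matrices $M_t$ are unknown, and $v_t$ is uncorrelated with $\ell_t$. We estimate $\operatorname{span}(P)$, with $r$ known.

*The SVD solution.* The estimate $\hat P$ consists of the top $r$ eigenvectors of $D=\frac1\alpha\sum_t y_ty_t'$.

*Related Work.* Data-dependent noise of this form was introduced in [3]. The best published guarantees that we know for the full model are those of [1] and its sequel [2]. Sec. 3 compares them with ours.

*Contributions.* Let $\rho=q\sqrt b$ be the time-averaged level of the data-dependent noise, as defined below.

1. We give the exact worst-case floor and threshold, for two descriptions of the non-isotropic noise (Theorems 2.6 and 2.7). The upper and lower bounds agree, constants included, and the lower bounds apply to all estimators.
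2. When both descriptions are available, we find the floor up to absolute constants. It contains an interaction term that neither noise component produces alone.
3. Our sampling term has no factor of $f$ attached to $v_t$, and it uses the effective noise dimension for sub-Gaussian data too. Independence over time is not needed.
4. For Gaussian signals, we remove $f$ from both the noise condition and the floor. We also determine the order of the exponent in the resulting sample complexity (Theorems 2.8 and 2.9).

*Paper Organization.* Sec. 2 contains the results, Sec. 3 discusses earlier work, Sec. 4 treats sparse noise, and Sec. 5 concludes. The proofs are in the appendices.

## 2 Main Results

We give the assumptions and the two single-noise cases first, followed by the general theorem, its converse, and the Gaussian results.

### 2.1 Basic assumptions

We scale the data so that the lower bound $\lambda^-$ on the signal eigenvalues equals one. Let $\mathbb E_{t-1}$ denote conditional expectation given $\mathcal F_{t-1}$, for a filtration $(\mathcal F_t)$.

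**Assumption 2.1.** The pair $(a_t,v_t)$ is $\mathcal F_t$-measurable, and $M_t$ is $\mathcal F_{t-1}$-measurable. For fixed matrices $\Lambda$ and $\Sigma_v$,
$$\mathbb E_{t-1}a_ta_t'=\Lambda,\qquad \mathbb E_{t-1}v_tv_t'=\Sigma_v,\qquad \mathbb E_{t-1}a_tv_t'=0,\qquad I\preceq\Lambda\preceq fI .$$
For some $0\le q<1$ and $0<b\le1$, almost surely $M_t=M_{2,t}M_{1,t}$ with
$$\|M_{1,t}P\|\le q,\qquad \|M_{2,t}\|\le1,\qquad \Big\|\frac1\alpha\sum_tM_{2,t}M_{2,t}'\Big\|\le b .$$

This includes independent samples with deterministic $M_t$, the setting of [1]. Put $N_t=M_tP$, $\rho=q\sqrt b$ and $\lambda_v=\|\Sigma_v\|$. Then
$$\|N_t\|\le q,\qquad \frac1\alpha\sum_tN_tN_t'\preceq\rho^2I .$$
Conversely, every deterministic sequence with $\|N_t\|\le\rho$ is allowed, as one sees by taking $M_{2,t}=\sqrt b\,I$.

**Assumption 2.2.** One of the following holds.

- *Bounded case.* We have $\|\Lambda^{-1/2}a_t\|^2\le\eta r$ and $\|v_t\|^2\le r_v\lambda_v$. Set $\tilde r=r$ and $\tilde r_v=r_v$.
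- *Sub-Gaussian case.* For all $h$, we have $\mathbb E_{t-1}e^{h'a_t}\le e^{\eta h'\Lambda h/2}$ and $\mathbb E_{t-1}e^{h'v_t}\le e^{\eta h'\Sigma_vh/2}$. Also $\operatorname{tr}\Sigma_v\le r_v\lambda_v$. Set $\tilde r=r+\log(n\alpha)$ and $\tilde r_v=r_v+\log(n\alpha)$.

We describe non-isotropy in two ways, with parameters $\gamma,\delta,\nu\ge0$:
$$\|P_\perp'\Sigma_vP\|\le\gamma,\qquad \lambda_{\max}(P_\perp'\Sigma_vP_\perp)-\lambda_{\min}(P'\Sigma_vP)\le\delta, \tag{N1}$$
$$\lambda_{\max}(\Sigma_v)-\lambda_{\min}(\Sigma_v)\le\nu . \tag{N2}$$
Condition (N1) corresponds to the description in [1]. Condition (N2) implies (N1) with $\gamma=\nu/2$ and $\delta=\nu$.

**Definition 2.3.** For $x,\omega\in\mathbb R$ and $z\in\mathbb C$, let
$$\Gamma(x)=(1-\rho)^2-f\rho^2-x,\qquad F(\omega,z)=(\cos\omega+z)^2+f(\sin\omega+iz)^2 .$$
When $\Gamma(\delta)>0$ and $\Gamma(\nu)>0$, respectively, define
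$$\theta_1=\frac12\max_{\omega,\ |z|=\rho}\arg\big[F(\omega,z)-\delta+2i\gamma\big],\qquad 
\theta_2=\frac12\max_{|z|=\rho,\ |\zeta|=\nu}\arg\big[F(0,z)+\zeta\big].$$
Also define
$$\beta=\gamma+f\rho^2+\rho\sqrt{1+\min(f,\nu)},\qquad 
d(\alpha)=\sqrt{(1+\lambda_v)\,\frac{[(q^2f+\lambda_v)\tilde r+\lambda_v\tilde r_v]\log n}{\alpha}} .$$

Appendix A shows that the complex numbers in brackets have positive real part, so $\theta_1,\theta_2<\pi/4$. It also proves
$$\tan2\theta_1\le\frac{2(\gamma+\rho\sqrt f)}{\Gamma(\delta)}, \tag{1}$$
$$\sin2\theta_2\le2\rho+(f-1)\rho^2+\nu,\qquad \tan2\theta_2\ge\sqrt2\rho+(f-1)\rho^2+\nu . \tag{2}$$

### 2.2 Result for only uncorrelated noise

**Corollary 2.4.** Suppose that Assumptions 2.1 and 2.2 hold with $q=0$, that (N1) holds with $\delta<1$, and that $\alpha\ge C\tilde r\log n$. With probability at least $1-10n^{-10}$,
$$\Theta(\hat P,P)\le\frac12\arctan\frac{2\gamma}{1-\delta}+\frac{C}{1-\delta}\sqrt{\frac{\lambda_v(1+\lambda_v)(\tilde r+\tilde r_v)\log n}{\alpha}} .$$

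This is Theorem 2.6 with $\rho=0$. Its first term is the classical $\tan2\theta$ bound [10]. Neither term involves $f$.

### 2.3 Result for only data-dependent noise

**Corollary 2.5.** Suppose that Assumptions 2.1 and 2.2 hold with $v_t=0$, that $\rho<1/(1+\sqrt f)$, and that $\alpha\ge C\tilde r\log n$. With probability at least $1-10n^{-10}$,
$$\Theta(\hat P,P)\le\frac12\max_{|z|=\rho}\arg\big[(1+z)^2-fz^2\big]+\frac{Cq}{\Gamma(0)}\sqrt{\frac{f\tilde r\log n}{\alpha}} .$$

This is Theorem 2.6 with $\Sigma_v=0$. By Theorem 2.7, both the first term and the threshold $1/(1+\sqrt f)$ are exact. For $f=1$, the floor is $\frac12\arcsin2\rho$. For $f=100$ and $\rho=0.05$, it lies between $0.15$ and $0.18$ by (2), while the hypothesis $3\rho f<1$ of [1] fails by a factor of 15.

### 2.4 The general result

**Theorem 2.6.** Suppose that Assumptions 2.1 and 2.2 hold and $\alpha\ge C\tilde r\log n$. With probability at least $1-10n^{-10}$, the following hold.

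1. Under (N1), if $\Gamma(\delta)>0$, then $\Theta(\hat P,P)\le\theta_1+C\,d(\alpha)/\Gamma(\delta)$.
2. Under (N2), if $\Gamma(\nu)>0$, then $\Theta(\hat P,P)\le\theta_2+C\,d(\alpha)/\Gamma(\nu)$.
3. Under both, if $\delta\le1/2$, then $\Theta(\hat P,P)\le C(\beta+d(\alpha))$.

*Proof Outline.* We first consider the population matrix. We compress it to a suitable plane and solve the resulting extremal problem exactly (Appendix A). We then measure the sampling error in each direction relative to that direction's distance from the eigen-gap (Appendix B). This keeps the large signal eigenvalues from amplifying the error.

### 2.5 Exactness of the floor and the threshold

Fix $q,b,f$ and the noise parameters. Call an angle $\theta$ *unavoidable* if there is a $C_*$, independent of $\alpha$, with the following property. For every $\alpha$, there are dimensions $r<n\le C_*\log(2\alpha)$ in which every estimator has error at least $\theta$, with probability at least $1/3$, on some admissible model. That model must have independent samples, deterministic $M_t$, $\lambda_v\le C_*$, and sub-Gaussian parameter $\eta=1$.

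On such models $d(\alpha)\to0$ as $\alpha\to\infty$, so unavoidable angles compare directly with Theorem 2.6.

**Theorem 2.7.**

1. Under (N1), if $\Gamma(\delta)>0$, every $\theta<\theta_1$ is unavoidable.
2. Under (N2), if $\Gamma(\nu)>0$, every $\theta<\theta_2$ is unavoidable.
3. Under both, with $2\gamma\le\nu$, the angle $c\min(1,\beta)$ is unavoidable.
4. Under (N1) with $\Gamma(\delta)<0$, or under (N2) with $\Gamma(\nu)<0$, every $\theta<\pi/2$ is unavoidable.

*Proof.* See Appendix C.

The restriction $2\gamma\le\nu$ loses nothing, since (N2) already bounds the off-diagonal block by $\nu/2$. The minimax floor is therefore $\theta_1$ or $\theta_2$ when $\Gamma>0$, and it jumps from below $\pi/4$ to $\pi/2$ when $\Gamma$ becomes negative.

*Interaction of the two noises.* Take $\gamma=\delta=0$ and $f=\nu=1/\rho$, with $\rho$ small. The uncorrelated noise alone has floor zero. The data-dependent noise alone has a floor of order $\rho$. Together they have a floor of order $\sqrt\rho$. The general result thus cannot be obtained by adding the two special cases.

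### 2.6 Going beyond the threshold for Gaussian signals

Parts 2 and 4 of Theorem 2.7 use signals that are never close to the origin. Gaussian signals sometimes are, and those samples carry little data-dependent noise. To exploit them, let $\hat P_\tau$ consist of the top $r$ eigenvectors of
$$\sum_t e^{-\|y_t\|^2/(2\tau)}\,y_ty_t' .$$
Call a model *Gaussian* if it satisfies Assumption 2.1, the $M_t$ are deterministic, and all the $a_t$ and $v_t$ are independent centered Gaussian vectors.

**Theorem 2.8.** Consider a Gaussian model that satisfies (N2), with $q\le1/4$. Let $\tau\ge\max(1,\lambda_v)$ and
$$V_\tau=\det(I+2\Lambda/\tau)^{1/2}\det(I+\Sigma_v/\tau)^{1/2}.$$
For every $f$, with probability at least $1-n^{-10}$,
$$\Theta(\hat P_\tau,P)\le C\left[\nu+\sqrt\tau\,q\min\big(1,\sqrt b\,e^{2qr}\big)+\tau\sqrt{\frac{V_\tau\log n}{\alpha}}\right].$$

For example, let $v_t=0$ and $\tau=1$. The floor is $O(q)$ for every $f$, and it is $O(q\sqrt b)$ if $qr\le1$. Error $O(q)$ is reached with $(3f)^{r/2}q^{-2}\log n$ samples.

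The plain SVD can fail completely on such models once $f\rho^2>1$. With $\Lambda=\operatorname{diag}(f,1)$, $P=[\mathbf e_1,\mathbf e_2]$ and $N_t=(-1)^t\rho\,\mathbf e_3\mathbf e_1'$, the matrix $D$ converges to $\operatorname{diag}(f,1,f\rho^2)$.

If $v_t=0$ and only $k$ signal eigenvalues exceed 2, then $\tau=r$ gives $V_\tau\le e^2(3f)^{k/2}$. For fixed $k$, this is a polynomial sample size, at the price of a factor $\sqrt r$ in the floor. In general, the exponent must grow linearly with $r$.

**Theorem 2.9.** For each $0<\rho<1$, there is an $f_1(\rho)$ with the following property. Let $f\ge f_1(\rho)$, $n>r\ge C/\rho^2$ and $\alpha\le f^{c\rho^2r}$. Then every estimator has error at least $\pi/4$, with probability at least $1/3$, on some Gaussian model with $v_t=0$.

Both theorems are proved in Appendix D.

## 3 Discussion of Related Work

*Comparison with [1] and [2].* In the notation of [1], condition (N1) holds with $\gamma=\lambda_{v,P,P_\perp}$ and $\delta=\lambda^+_{v,\mathrm{rest}}-\lambda^-_{v,P}$. The table compares the main theorem of [1] with ours.

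| | Main theorem of [1] | Theorem 2.6, part 1 |
|---|---|---|
| Noise condition | $\delta+3\rho f<1$ | $\delta+2\rho+(f-1)\rho^2<1$ (sharp) |
| Floor | $\dfrac{\gamma+(2+q)\rho f}{1-\delta-(2+q)\rho f}$ | $\theta_1$ (exact), at most $\dfrac{\gamma+\rho\sqrt f}{\Gamma(\delta)}$ |
| Sampling factor, only $w_t$ | $qf$ | $q\sqrt f$ |
| Sampling factor, only $v_t$ | $\max(\lambda_v,\sqrt{\lambda_vf})$ | $\sqrt{\lambda_v(1+\lambda_v)}$ |
| Matrices $M_t$ | deterministic | may depend on the past |

The guarantee in [2] keeps a floor proportional to $\rho f$ and requires $4\rho f<1$. Neither paper gives a lower bound for arbitrary estimators. It is suggested in [1] that truncation might reduce the sub-Gaussian sample complexity from $n$ to $r_v\log^3n$. Following that suggestion, we obtain $(r+r_v+\log(n\alpha))\log n$.

Three differences in scope should be noted.

- Our sub-Gaussian condition is relative to the covariance, while [1] bounds only the largest directional norm. Under that weaker condition, with independent samples and $\alpha\ge n$, Proposition A.2 and (5) give our floors with the sampling term $C\max(f,\lambda_v)\sqrt{n/\alpha}/\Gamma$, as in [1].
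- Our initial sample requirement in the bounded case is $r\log n$. That of [1] is $f^2(r+\log n)$.
- Our exact formula assumes $\delta\ge0$. For negative $\delta$, one may use $\delta=0$. Alternatively, the proof of (1), with $T\le f(1+\rho)^2$, gives the floor bound $(\gamma+2\rho f)/\Gamma(\delta)$, which is still at most that of [1].

*Uncorrelated noise.* Nadler [4] and Cai, Ma and Wu [5] treat the spiked model. With isotropic noise, Corollary 2.4 recovers the known optimal rate up to logarithmic factors. HeteroPCA and its deflated version [7, 8] remove the bias caused by diagonal noise covariances when $P$ is incoherent. They rely on structure that is not assumed here.

*Perturbation bounds.* When $\rho=0$, our two floors reduce to the $\tan2\theta$ and $\sin2\theta$ bounds of Davis and Kahan [10]. Cai and Zhang [6] give rate-optimal bounds for additive perturbations in terms of block norms. Relative gap bounds for covariance estimation are developed by Jirak and Wahl [9]. Our sampling step is a finite-dimensional form of the relative $\tan2\Theta$ theorem of Grubišić, Kostrykin, Makarov and Veselić [11], who also view the doubled angle as a complex argument. The new step in our upper bound is the exact solution of the extremal problems posed by time-varying data-dependent noise.

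*Other borrowed ideas.* Matrix Freedman is proposed in [1] as a tool for dependent samples. Gaussian reweighting was used by Brubaker and Vempala [12] for clustering, and by Tan and Vershynin [13] for non-Gaussian component analysis. The proof of Theorem 2.9 combines Gauss quadrature with Gaussian smoothing, a method used by Wu and Yang [14], among others.

## 4 Application to sparse data-dependent noise

Let $w_t=I_{\mathcal T_t}M_{s,t}\ell_t$, where $I_{\mathcal T_t}$ contains the columns of $I$ indexed by the support $\mathcal T_t$. The support and $M_{s,t}$ may be chosen after seeing all earlier data.

**Corollary 4.1.** Suppose that $a_t$ and $v_t$ satisfy Assumptions 2.1 and 2.2 and (N2). Suppose also that $\|M_{s,t}P\|\le q$ and that each coordinate belongs to at most $b\alpha$ supports. If $\xi:=2q\sqrt b+(f-1)q^2b+\nu<1$ and $\alpha\ge C\tilde r\log n$, then with probability at least $1-10n^{-10}$,
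$$\Theta(\hat P,P)\le\tfrac12\arcsin\xi+\frac{C\,d(\alpha)}{1-\xi}.$$

*Proof.* Take $M_{2,t}=I_{\mathcal T_t}$ in part 2 of Theorem 2.6, and use (2) and $\Gamma(\nu)=1-\xi$. ∎

Missing data is the case $M_{s,t}=-I_{\mathcal T_t}'$, so the corollary covers missingness patterns that react to past observations. Our lower bounds do not use sparse noise, and we do not claim optimality for this subclass.

## 5 Conclusions and Future Work

We found the exact minimax floor and threshold for PCA in non-isotropic and data-dependent noise, and showed that the SVD attains both. For Gaussian signals, reweighting passes the threshold, at a sample cost whose exponent is optimal in order. Exactness refers to the floor, with the worst case taken over dimensions as well. We do not claim that $d(\alpha)$ is optimal in every regime. The exact constant under (N1) and (N2) together remains open, as does the need for the factor $e^{2qr}$ in Theorem 2.8.

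## Appendix A. Proof of Main Result: The Population Matrix

Identify $\mathbb R^2$ with $\mathbb C$. For a symmetric $2\times2$ matrix $A$, put
$$\chi(A)=A_{11}-A_{22}+2iA_{12}.$$
Then $\chi(xx')=x^2$. If $\chi(A)\ne0$, the top eigenvector of $A$ has angle $\frac12\arg\chi(A)$.

The first lemma is a form of the classical double-angle argument [10].

**Lemma A.1.** Let $A$ be symmetric, with top $r$ eigenvectors $U$. Let $Q$ be an $n\times r$ basis matrix with $\theta=\Theta(U,Q)>0$. There are unit vectors $p\in\operatorname{span}(Q)$ and $p_\perp\perp\operatorname{span}(Q)$ such that
$$(p'Ap-p_\perp'Ap_\perp)\sin2\theta=2\,p'Ap_\perp\cos2\theta . \tag{3}$$
If $\lambda_{\min}(Q'AQ)>\lambda_{\max}(Q_\perp'AQ_\perp)$, then $\theta<\pi/4$ and
$$2\theta=\arg\chi\big([p,p_\perp]'A[p,p_\perp]\big). \tag{4}$$

*Proof.* The principal vectors for the angle $\theta$ give $p,p_\perp$ with
$$u=\cos\theta\,p+\sin\theta\,p_\perp\in\operatorname{span}(U),\qquad u_\perp=-\sin\theta\,p+\cos\theta\,p_\perp\perp\operatorname{span}(U).$$
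The identity $u'Au_\perp=0$ is (3).

Under the extra hypothesis, Courant–Fischer gives $\lambda_r(A)>\lambda_{r+1}(A)$. Both differences in
$$p'Ap-p_\perp'Ap_\perp=(u'Au-u_\perp'Au_\perp)\cos2\theta$$
are then positive. Hence $\theta<\pi/4$, and (4) follows from (3). ∎

We record a standard consequence. If a symmetric $A_0$ has top $r$ eigenvectors $U_0$ and $\lambda_r(A_0)-\lambda_{r+1}(A_0)\ge\Gamma_0>0$, then
$$\Theta(U,U_0)\le C\|A-A_0\|/\Gamma_0. \tag{5}$$

**Proposition A.2.** Let $\pi_t\ge0$ sum to one. Suppose that $I\preceq\Lambda_t\preceq fI$ and $\sum_t\pi_tN_tN_t'\preceq\rho^2I$, with $\rho<1$. Let $U$ contain the top $r$ eigenvectors of
$$\bar D=\sum_t\pi_t(P+N_t)\Lambda_t(P+N_t)'+\Sigma_v .$$

1. Under (N1) with $\Gamma(\delta)>0$, we have $\Theta(U,P)\le\theta_1$. Moreover, $\lambda_r(\bar D)-\lambda_{r+1}(\bar D)\ge\Gamma(\delta)$ and $\lambda_{r+1}(\bar D)\le f\rho^2+\lambda_v$.
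2. Under (N2) with $\Gamma(\nu)>0$, if $\Lambda_t\equiv\Lambda$, then $\Theta(U,P)\le\theta_2$.
3. Under both, if $\Lambda_t\equiv\Lambda$, $\delta\le1/2$ and $\beta\le c$, then $\Gamma(\delta)\ge1/4$ and $\Theta(U,P)\le C\beta$.

Part 1 rests on an extremal problem. For $m\ge2$, call $(h,Z,L)$ *feasible* if $h\in\mathbb R^m$ is a unit vector, $Z\in\mathbb R^{2\times m}$ has $\|Z\|\le\rho$, and $I\preceq L\preceq fI$. Put
$$X=\mathbf e_1h'+Z,\qquad \Phi=\chi(XLX')-\delta+2i\gamma .$$
The choice $m=2$, $h=(\cos\omega,\sin\omega)'$, $Z=[z,iz]$ and $L=\operatorname{diag}(1,f)$ gives $\chi(XLX')=F(\omega,z)$.

*Proof of (1) and (2).* Let $x_1',x_2'$ be the rows of $X$, and let $T=x_1'Lx_1$. Then
$$T\ge(1-\rho)^2,\qquad x_2'Lx_2\le f\rho^2,\qquad |x_1'Lx_2|\le\rho\sqrt{fT}.$$
Thus $\operatorname{Re}\Phi\ge\Gamma(\delta)>0$ and
$$\tan\arg\Phi\le\frac{2\gamma+2\rho\sqrt{fT}}{T-f\rho^2-\delta}.$$
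The right side is nonincreasing in $T$, which proves (1).

Next, $F(0,z)+\zeta=1+2z-(f-1)z^2+\zeta$ lies within distance $1-\Gamma(\nu)<1$ of the point 1. This gives the first half of (2). The choice $z=\rho e^{3\pi i/4}$, $\zeta=i\nu$ gives the second half. ∎

**Lemma A.3.** If $\Gamma(\delta)>0$, every feasible triple satisfies $\arg\Phi\le2\theta_1$.

*Proof.* The case $\rho=0$ is immediate, so let $\rho>0$. The hypothesis implies $\rho<1/2$. Let $2\theta<\pi/2$ be the maximum of $\arg\Phi$ over the compact feasible set.

Taking $L=I$, $h=\mathbf e_1$ and $Z=[z,iz,0,\dots,0]$ gives $\chi(XX')=1+2z$. Since $\gamma,\delta\ge0$, it follows that $2\theta\ge\arcsin2\rho$. In particular, $\theta>\arcsin\rho$.

Set
$$H=\begin{pmatrix}\sin2\theta&-\cos2\theta\\-\cos2\theta&-\sin2\theta\end{pmatrix},\qquad 
J=\operatorname{tr}(HXLX')=-\operatorname{Im}\big(e^{-2i\theta}\chi(XLX')\big).$$
We always have $\operatorname{Im}(e^{-2i\theta}\Phi)\le0$, with equality exactly when $\arg\Phi=2\theta$. The maximizers of $\arg\Phi$ are therefore exactly the minimizers of $J$.

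Take a minimizer. We may assume that $L=I+(f-1)\Pi$, where $\Pi$ projects onto the negative eigenspace of $X'HX$, because this $L$ is optimal for the given $X$. Then $L$ preserves the row space $\mathcal V$ of $X$, so $G=HXL$ also has row space $\mathcal V$.

The gradient of $J$ in $Z$ is $2G$. Hence $Z$ minimizes $\langle G,\cdot\rangle$ over the operator norm ball of radius $\rho$. For each pair $(\xi,k)$ of left and right singular vectors of $G$ with nonzero singular value, this forces
$$Zk=-\rho\xi,\qquad Z'\xi=-\rho k . \tag{6}$$
Since $Xh=\mathbf e_1+Zh\ne0$, the rank of $X$ is one or two.

*Rank one.* Write $X=xk'$ with $\|k\|=1$. The vector $x$ is parallel to $\mathbf e_1+Zh$, so we may choose signs so that $x=|x|e^{i\phi}$ with $|\phi|\le\arcsin\rho<\theta$. Then
$$x'Hx=|x|^2\sin(2\theta-2\phi)>0,\qquad \mathbf e_1'Hx=|x|\sin(2\theta-\phi)>0 .$$
Thus $L=I$, and (6) applies with $\xi=Hx/|x|$. Because $Z'\xi=(x'\xi)k-(\mathbf e_1'\xi)h$, we obtain $h=\pm k$, and hence $Z=-\rho\xi k'$.

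Choose a unit vector $k_2\perp k$ and add $\rho(i\xi)k_2'$ to $Z$. The norm of $Z$ remains $\rho$. As $\operatorname{tr}H=0$ and $H^2=I$, the value of $J$ changes by
$$\rho^2(i\xi)'H(i\xi)=-\rho^2\,x'Hx/|x|^2<0 .$$
This contradicts minimality.

*Rank two.* By (6), $ZZ'=\rho^2I$ and the rows of $Z$ lie in $\mathcal V$. Hence $h\in\mathcal V$. The matrix $X'HX$ has exactly one negative eigenvalue, so $\mathcal V$ has an orthonormal basis in which $L=\operatorname{diag}(1,f)$. After possibly reversing the second basis vector, $Z=[z,iz]$ with $|z|=\rho$, and $h=(\cos\omega,\sin\omega)'$. Thus $\chi(XLX')=F(\omega,z)$ and $\theta\le\theta_1$. ∎

*Proof of Proposition A.2, part 1.* The triangle inequality gives
$$\lambda_{\min}(P'\bar DP)\ge(1-\rho)^2+\lambda_{\min}(P'\Sigma_vP),\qquad 
\lambda_{\max}(P_\perp'\bar DP_\perp)\le f\rho^2+\lambda_{\max}(P_\perp'\Sigma_vP_\perp).$$
The eigenvalue claims follow from Courant–Fischer.

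If $\Theta(U,P)>0$, apply (4) with $Q=P$. The compression of $\bar D-\Sigma_v$ to $[p,p_\perp]$ equals $XLX'$ for the feasible triple
$$h=(\sqrt{\pi_t}\,P'p)_t,\qquad Z=\big[\sqrt{\pi_t}\,[p,p_\perp]'N_t\big]_t,\qquad L=\bigoplus_t\Lambda_t ,$$
padded by one coordinate if $m=1$. The compression of $\Sigma_v$ contributes to $\chi$ a number with real part at least $-\delta$ and imaginary part at most $2\gamma$. The total has positive imaginary part, so replacing that number by $-\delta+2i\gamma$ cannot decrease the argument. Lemma A.3 finishes the proof. ∎

For parts 2 and 3, put $\bar N=\sum_t\pi_tN_t$, $B=P+\bar N$ and $W=\sum_t\pi_t(N_t-\bar N)\Lambda(N_t-\bar N)'$. Then
$$\bar D=B\Lambda B'+W+\Sigma_v,\qquad W\succeq0,\qquad \bar N\bar N'+W/f\preceq\rho^2I . \tag{7}$$

*Proof of part 2.* By part 1, $\theta=\Theta(U,P)<\pi/4$. It suffices to find real $x,y$ with
$$x^2+y^2=\rho^2,\qquad (\cos\theta-x)(\sin\theta-y)-fxy\le\nu/2 . \tag{8}$$
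Indeed, for $z=e^{i\theta}(-x+iy)$ and $\zeta=i\nu e^{2i\theta}$, this says that $\operatorname{Im}[e^{-2i\theta}(F(0,z)+\zeta)]\ge0$. Hence $\theta\le\theta_2$.

If $\sin\theta\le\rho$, take $(x,y)=(0,\rho)$. Assume from now on that $\cos\theta>\sin\theta>\rho$.

*Step 1: reduction to $2\times2$ matrices.* Choose a unit $u_\perp\perp\operatorname{span}(U)$ with $\|P'u_\perp\|=\sin\theta$. Then $B'u_\perp=b_2k$ for some $b_2>0$ and some unit $k$. Every unit $u\in\operatorname{span}(U)$ has $\|P'u\|\ge\cos\theta>\rho$, so $B'$ maps $\operatorname{span}(U)$ bijectively onto $\mathbb R^r$. Choose such a $u$ with $B'u=b_1k$ and $b_1>0$.

With $Y=[u,u_\perp]$, define
$$g=(x,y)'=-Y'\bar Nk,\qquad G=Y'\bar N(I-kk')\bar N'Y,\qquad K=Y'WY/f .$$
By (7),
$$G\succeq0,\qquad K\succeq0,\qquad gg'+G+K\preceq\rho^2I . \tag{9}$$
On the set (9), put $\tilde c=\sqrt{\cos^2\theta-G_{11}}$ and $\tilde s=\sqrt{\sin^2\theta-G_{22}}$. These satisfy $\tilde c>|x|$ and $\tilde s>|y|$.

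Since $(b_1+x)^2+G_{11}=\|P'u\|^2\ge\cos^2\theta$ and $b_1>0$, we have $b_1\ge A_1:=\tilde c-x>0$. In the same way, $b_2\ge A_2:=\tilde s-y>0$. Now $u'\bar Du_\perp=0$, $k'\Lambda k\ge1$ and $|u'\Sigma_vu_\perp|\le\nu/2$. Therefore
$$J(g,G,K):=A_1A_2+fK_{12}\le\nu/2 .$$
If $\rho=0$, this is (8). Otherwise, replace $(g,G,K)$ by a minimizer of $J$ over (9).

*Step 2: the minimizer has $G=0$.* The constraints (9) are convex and strictly feasible, and $J$ is smooth near them. The Karush–Kuhn–Tucker conditions are therefore necessary. For the objective $2J$, they give a multiplier $M\succeq0$ with
$$Mg=(A_2,A_1)',\qquad M-\Delta\succeq0,\qquad (M-\Delta)G=0,\qquad M+fS\succeq0,$$
where $\Delta=\operatorname{diag}(A_2/\tilde c,\ A_1/\tilde s)$ and $S=\mathbf e_1\mathbf e_2'+\mathbf e_2\mathbf e_1'$. Consequently,
$$(M-\Delta)g=A_1A_2\,(1/\tilde c,\ 1/\tilde s)'\ne0 .$$
As $M-\Delta\succeq0$, this implies $g'(M-\Delta)g>0$, that is, $x/\tilde c+y/\tilde s>0$.

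If $G\ne0$, then $M-\Delta$ has a nontrivial kernel. The kernel is orthogonal to the range, so it is spanned by $\xi=(\tilde c,-\tilde s)'$. But then
$$\xi'(M+fS)\xi=\tilde c\tilde s\,\big(2-x/\tilde c-y/\tilde s-2f\big)<0,$$
a contradiction. Thus $G=0$.

*Step 3: moving to the circle.* We have $0\preceq K\preceq R:=\rho^2I-gg'$. Writing $2K=R+R^{1/2}ER^{1/2}$ with $\|E\|\le1$ gives $2K_{12}\ge R_{12}-\sqrt{R_{11}R_{22}}$. Let $|x|=\rho\sin\phi$ and $|y|=\rho\sin\psi$, with $\phi,\psi\in[0,\pi/2]$. Then $\phi+\psi\le\pi/2$ and
$$\nu/2\ge J\ge(\cos\theta-\rho\sin\phi)(\sin\theta-\rho\sin\psi)-\tfrac12f\rho^2\cos(\phi-\psi).$$
Increase $\phi$ and $\psi$ by equal amounts until their sum is $\pi/2$. The right side does not increase. At the endpoint, $\frac12\cos(\phi-\psi)=\sin\phi\sin\psi$, so $(\rho\sin\phi,\rho\sin\psi)$ satisfies (8). ∎

*Proof of part 3.* The bound $\Gamma(\delta)\ge1/4$ is immediate for small $\beta$. If $\nu\ge f$, use part 1 and (1). Assume $\nu<f$, so that $\rho\sqrt{1+\nu}\le\beta$.

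Let $Q$ be a basis matrix for $\operatorname{span}(B)$. Since $Q_\perp'P=-Q_\perp'\bar N$, we have $\sin\Theta(Q,P)\le\rho$. By part 1, $\vartheta=\Theta(U,Q)\le\pi/4+\arcsin\rho\le\pi/3$. If $\vartheta=0$, we are done. Otherwise, take $p,p_\perp$ from Lemma A.1 for this $Q$. They satisfy
$$\|P_\perp'p\|\le\rho,\qquad \|P'p_\perp\|\le\rho,\qquad B'p_\perp=0,\qquad \|B'p\|\ge1-\rho .$$

With $\sigma=\lambda_{\min}(P'\Sigma_vP)$, write
$$\Sigma_v=\sigma I+S_+-S_-+\delta P_\perp P_\perp'+S_0 ,$$
where $S_0$ is the off-diagonal part relative to $[P,P_\perp]$, and
$$S_+=P(P'\Sigma_vP-\sigma I)P',\qquad S_-=P_\perp\big((\sigma+\delta)I-P_\perp'\Sigma_vP_\perp\big)P_\perp' .$$
Then $\|S_0\|\le\gamma$ and $0\preceq S_\pm\preceq(1+\nu)I$. Hence $p_\perp'S_+p_\perp\le\beta^2$ and $p'S_-p\le\beta^2$.

Let $T=p'S_+p+p_\perp'S_-p_\perp\ge0$. By (7) and Cauchy–Schwarz,
$$|p'\bar Dp_\perp|\le f\rho^2+2\beta\sqrt T+\delta\rho+\gamma\le2\beta(1+\sqrt T),$$
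$$p'\bar Dp-p_\perp'\bar Dp_\perp\ge\Gamma(\delta)+T-2\beta^2-2\gamma\ge\tfrac14+T .$$
Equation (3) now gives $\sin2\vartheta\le C\beta$. As $\vartheta\le\pi/3$, we conclude that $\Theta(U,P)\le\vartheta+\arcsin\rho\le C\beta$. ∎

## Appendix B. Proof of Main Result: The Sampling Error

We use two published inequalities.

- *Matrix Freedman* [15, Cor. 1.3]. Let $Y_t$ be $d_1\times d_2$ martingale differences with $\|Y_t\|\le R$. Suppose that $\|\sum_t\mathbb E_{t-1}Y_tY_t'\|$ and $\|\sum_t\mathbb E_{t-1}Y_t'Y_t\|$ are at most $\sigma^2$ almost surely. Then
$$\Pr\Big(\Big\|\sum_tY_t\Big\|\ge s\Big)\le(d_1+d_2)\exp\Big(-\frac{s^2/2}{\sigma^2+Rs/3}\Big).$$
- *Sub-Gaussian norms* [16]. If $\mathbb Ee^{h'x}\le e^{h'\Omega h/2}$ for all $h$, then $\Pr(\|x\|^2>2\operatorname{tr}\Omega+3\|\Omega\|s)\le e^{-s}$.

Put $x_t=\Lambda^{-1/2}a_t$, $\epsilon_t=w_t+v_t$, $\kappa=f\rho^2+\lambda_v$, $K=1+\lambda_v$, $d=d(\alpha)$ and $d_0=d/\sqrt K$. Let $\Delta_1,\Delta_2,\Delta_3$ be the time averages of $x_tx_t'$, $\epsilon_tx_t'$ and $\epsilon_t\epsilon_t'$, with each summand centered by its conditional mean.

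**Lemma B.1.** If $\alpha\ge C\tilde r\log n$, then with probability at least $1-4n^{-10}$,
$$\|\Delta_1\|\le C\sqrt{\tilde r\log n/\alpha},\qquad \|\Delta_2\|\le Cd_0,\qquad \|\Delta_3\|\le C(\sqrt\kappa\,d_0+d_0^2).$$

*Proof.* In the bounded case,
$$\|x_t\|^2\le R_1:=C\tilde r,\qquad \|\epsilon_t\|^2\le R_2:=C(q^2f\tilde r+\lambda_v\tilde r_v). \tag{10}$$
Also $\mathbb E_{t-1}x_tx_t'=I$ and $\frac1\alpha\sum_t\mathbb E_{t-1}\epsilon_t\epsilon_t'\preceq\kappa I$. Apply Freedman's inequality to the three sums, with $(R,\sigma^2)$ equal to
$$(2R_1,\ \alpha R_1),\qquad \big(2\sqrt{R_1R_2},\ \alpha\max(\kappa R_1,R_2)\big),\qquad (2R_2,\ \alpha\kappa R_2).$$
The claims follow because $(\kappa R_1+R_2)\log n/\alpha\le Cd_0^2$.

In the sub-Gaussian case, (10) fails with conditional probability at most $\alpha^{-2}n^{-10}$, by [16]. Multiply each uncentered summand by the indicator of (10) and repeat the argument. With probability at least $1-n^{-10}$, this changes no summand.

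Unit marginals of $x_t$ and $\epsilon_t$ have conditional $L^4$ norms at most $C$ and $C\sqrt{q^2f+\lambda_v}$. By Hölder's inequality, the truncation changes the three conditional means by at most $C/\alpha$, $C\sqrt{q^2f+\lambda_v}/\alpha$ and $C(q^2f+\lambda_v)/\alpha$. The stated bounds absorb these amounts. ∎

*Proof of Theorem 2.6.* Part 3 is trivial unless $\beta\le c$. Write $\Gamma$ for $\Gamma(\delta)$ or $\Gamma(\nu)$, as appropriate. The matrix $\bar D=\frac1\alpha\sum_t\mathbb E_{t-1}y_ty_t'$ satisfies the hypotheses of Proposition A.2 almost surely. It remains to show that $\Theta(\hat P,U)\le Cd/\Gamma$.

We may assume $d\le c\Gamma$, since otherwise this is trivial. Note that $\Gamma\le K$ and $\kappa\le2K$. On the event of Lemma B.1, we then have
$$\|\Delta_1\|\le\tfrac1{16},\qquad \sqrt{K\kappa}\,\|\Delta_1\|+\sqrt K\,\|\Delta_2\|+\|\Delta_3\|\le Cd . \tag{11}$$

Let $E=D-\bar D$. For a unit vector $h$, let $s(h)=\|\Lambda^{1/2}P'h\|$. Then
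$$|h_1'Eh_2|\le s(h_1)s(h_2)\|\Delta_1\|+\big(s(h_1)+s(h_2)\big)\|\Delta_2\|+\|\Delta_3\| .$$
Writing $P=(P+N_t)-N_t$ and averaging over $t$ gives $s(h)^2\le2h'\bar Dh+2f\rho^2$.

Set $\mu=\lambda_{r+1}(\bar D)+\Gamma/2$ and $m(h)=|h'\bar Dh-\mu|$. Consider any unit vectors $p\in\operatorname{span}(U)$ and $p_\perp\perp\operatorname{span}(U)$. By part 1 of Proposition A.2,
$$m(p),\,m(p_\perp)\ge\Gamma/2,\qquad s(p)^2\le4m(p)+4\kappa\le CKm(p)/\Gamma,\qquad s(p_\perp)^2\le4\kappa .$$
Combining these with (11) gives
$$|p'Ep_\perp|\le C\frac d\Gamma\sqrt{m(p)m(p_\perp)},$$
and, for $h\in\{p,p_\perp\}$,
$$|h'Eh|\le m(h)\Big(4\|\Delta_1\|+C\frac d\Gamma\Big)\le\frac{m(h)}2 .$$
Thus $p'Dp\ge\mu+m(p)/2$ and $p_\perp'Dp_\perp\le\mu-m(p_\perp)/2$, while $p'Dp_\perp=p'Ep_\perp$. Equation (4), with $A=D$ and $Q=U$, yields
$$\tan2\Theta(\hat P,U)\le C\frac d\Gamma\,\frac{\sqrt{m(p)m(p_\perp)}}{m(p)+m(p_\perp)}\le C\frac d\Gamma .\qquad∎$$

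## Appendix C. Proof of the Lower Bounds

We use the following bound [17, Cor. 5.35]. A $d_1\times d_2$ standard Gaussian matrix has norm greater than $\sqrt{d_1}+\sqrt{d_2}+s$ with probability at most $2e^{-s^2/2}$.

A *seed* consists of:

- an $n_0\times r_0$ basis matrix $P_0$ and a matrix $I\preceq\Lambda_0\preceq fI$;
- a covariance $\Sigma_0$ that satisfies the noise conditions under consideration, relative to $P_0$;
- matrices $N_0$ and $G_0$ with $\|[N_0,G_0]\|\le\rho$, where the inequality is strict unless $G_0=0$.

Its covariance is
$$D_0=(P_0+N_0)\Lambda_0(P_0+N_0)'+fG_0G_0'+\Sigma_0 .$$

**Lemma C.1.** (a) If the top $r_0$ eigenvectors $U_0$ of $D_0$ satisfy $\Theta(U_0,P_0)=\theta\le\pi/4$, then $\theta$ is unavoidable. (b) If $r_0=1$ and $D_0$ is a multiple of $I$, then $\arccos\sqrt{2/n_0}$ is unavoidable.

*Proof.* Let $O$ be orthogonal with $OD_0O'=D_0$, and let $\sigma=\lambda_{\min}(P_0'\Sigma_0P_0)$. Add $k$ signal coordinates by setting
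$$P=OP_0\oplus I_k,\qquad \Sigma_v=O\Sigma_0O'\oplus\sigma I_k,\qquad N_t=\begin{pmatrix}ON_0&OG_0\Xi_t\\0&0\end{pmatrix}.$$
This preserves (N1) and (N2). Take $v_t\sim N(0,\Sigma_v)$ and $a_t=(a_t^0,\sqrt f\,s_t)$, where $a_t^0\sim N(0,\Lambda_0)$ and $s_t$ is uniform on $\{\pm1\}^k$. All of these are independent, and $\eta=1$.

As a prior on the deterministic matrices $\Xi_t$, draw their entries independently from $N(0,1/k)$. We have $\|N_t\|\le\max(1,\|\Xi_t\|)\,\|[N_0,G_0]\|$. Take $k=\lceil C_0\log(2\alpha)\rceil$, with $C_0$ depending on the seed and $\rho$. Then all $\|N_t\|\le\rho$ with prior probability at least $0.9$.

For every value of $s_t$, the vector $\Xi_ts_t$ is standard Gaussian under the prior. After averaging over the prior, the $y_t$ are therefore i.i.d. Their first block is $N(0,D_0)$ and is independent of their second block. This law does not depend on $O$.

For (a), choose $O$ uniformly from $\{I,\ 2U_0U_0'-I\}$. For the vectors of Lemma A.1, we have $p_\perp'(2U_0U_0'-I)p=\sin2\theta$. The two subspaces are thus at least $2\theta$ apart. By the triangle inequality, any estimator has error at least $\theta$ with probability at least $1/2$.

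For (b), choose $O$ from the Haar measure. The estimated subspace has dimension $k+1$, so it contains a unit vector $(x,0)$ with $x\in\mathbb R^{n_0}$, which is independent of $O$. Hence $\cos\Theta\le|x'OP_0|$, and the right side has second moment $1/n_0$. By Markov's inequality, $\cos^2\Theta\le2/n_0$ with probability at least $1/2$.

In both cases, with probability at least $0.4$, the model is admissible and the stated error occurs. Some fixed admissible model therefore has error probability at least $0.4$. ∎

When $G_0=0$, one can take $k=0$. The hard models are then Gaussian and of fixed dimension.

*Proof of Theorem 2.7.*

*Part 1.* Let $(\omega,z)$ attain $\theta_1$. Take $n_0=3$, $G_0=0$, $\Lambda_0=\operatorname{diag}(1,f)$, and
$$P_0=\begin{pmatrix}\cos\omega&\sin\omega\\0&0\\-\sin\omega&\cos\omega\end{pmatrix},\qquad 
\Sigma_0=\begin{pmatrix}\gamma&\gamma&0\\\gamma&\gamma+\delta&0\\0&0&T\end{pmatrix},\qquad T\ge\gamma .$$
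Let the first two rows of $N_0$ be $[z,iz]$ and the third row be zero. Condition (N1) holds. The upper left $2\times2$ block of $D_0$ has $\chi=F(\omega,z)-\delta+2i\gamma\neq0$.

As $T\to\infty$, the bottom eigenvector of $D_0$ converges to that of this block, which makes angle $\theta_1$ with $\mathbf e_2$. Since $\mathbf e_2$ is the normal of $\operatorname{span}(P_0)$, we get $\Theta(U_0,P_0)\to\theta_1$. Apply Lemma C.1(a) with a large fixed $T$.

*Part 2.* Let $(z,\zeta)$ attain $\theta_2$. In $\mathbb R^2=\mathbb C$, take
$$P_0=\mathbf e_1,\qquad \Lambda_0=1,\qquad N_0=(1-\varepsilon)z,\qquad G_0=(1-\varepsilon)iz,\qquad \Sigma_0=xx'\ \text{ with } x^2=\zeta .$$
Then $\chi(D_0)=F(0,(1-\varepsilon)z)+\zeta$, so $\Theta(U_0,P_0)\to\theta_2$ as $\varepsilon\downarrow0$. Apply Lemma C.1(a).

*Part 3.* By decreasing $\gamma$ and $\rho$, we may assume $\beta\le c$. We use three seeds.

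The seed of part 2 with $\zeta=0$ gives an angle at least $c(\rho+f\rho^2)$, by (2).

The seed $P_0=\mathbf e_1$, $\Lambda_0=1$, $N_0=G_0=0$, $\Sigma_0=\gamma(1,1)'(1,1)$ gives $\tan2\theta=2\gamma$.

The remaining term of $\beta$ matters only if $h=\min(f,\nu)\ge2$. In $\mathbb R^3$, take $P_0=[\mathbf e_1,\mathbf e_2]$, $\Lambda_0=\operatorname{diag}(h,1)$, $N_0=\rho\,\mathbf e_3\mathbf e_1'$, $G_0=0$, and $\Sigma_0=xx'$ with $x=(\sqrt{h-1},1,0)'$. Both noise conditions hold, and
$$D_0=\begin{pmatrix}A&\rho h\,\mathbf e_1\\\rho h\,\mathbf e_1'&\rho^2h\end{pmatrix},\qquad 
A=\begin{pmatrix}2h-1&\sqrt{h-1}\\\sqrt{h-1}&2\end{pmatrix}\succeq I .$$
Since $\rho^2h<1$, Lemma A.1 gives $\theta<\pi/4$, and the smallest eigenvalue $\mu$ lies in $[0,1)$. Its eigenvector equation gives
$$\tan\theta=\rho h\,\|(A-\mu I)^{-1}\mathbf e_1\|\ge\frac{\rho h\sqrt{h-1}}{\det A}\ge\frac{\rho\sqrt{h-1}}3 .$$
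The largest of the three angles is at least $c\beta$. Apply Lemma C.1(a).

*Part 4.* Let $x$ denote $\delta$ or $\nu$. If $x\ge1$, put $\rho_0=0$. Otherwise, since $\Gamma(x)<0$, there is a $\rho_0\in(0,\rho)$ with $(1-\rho_0)^2-f\rho_0^2=x$. In both cases, $x_0=(1-\rho_0)^2-f\rho_0^2$ lies in $[0,x]$. With $\Pi=I_{n_0}-\mathbf e_1\mathbf e_1'$, take
$$P_0=\mathbf e_1,\qquad \Lambda_0=1,\qquad N_0=-\rho_0\mathbf e_1,\qquad G_0=\rho_0\Pi,\qquad \Sigma_0=x_0\Pi .$$
Then $D_0=(1-\rho_0)^2I$. Apply Lemma C.1(b) with $n_0$ large. ∎

## Appendix D. Proofs for Gaussian Signals

*Proof of Theorem 2.8.* We may assume that the bracket in the theorem is below a small constant. Let $B_t=P+N_t$, $\Sigma_t=B_t\Lambda B_t'+\Sigma_v$ and $Y_t=e^{-\|y_t\|^2/(2\tau)}y_ty_t'$. A Gaussian integral gives $\mathbb EY_t=m_tA_t$, where
$$m_t=\det(I+\Sigma_t/\tau)^{-1/2},\qquad A_t=\tau I-\tau^2(\tau I+\Sigma_t)^{-1}.$$
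Put $Z=\sum_tm_t$, $\pi_t=m_t/Z$ and $\bar A=\sum_t\pi_tA_t$.

*The weights.* Let $K=\tau I+\Sigma_v$, so that $\tau I\preceq K\preceq2\tau I$. Then
$$m_t^{-2}=\det(K/\tau)\det\big(I+\Lambda^{1/2}B_t'K^{-1}B_t\Lambda^{1/2}\big).$$
Since $B_t'K^{-1}B_t\preceq2I/\tau$, we have $Z\ge\alpha/V_\tau$. Also $\|K^{-1/2}N_tx\|\le\sqrt2q\|K^{-1/2}Px\|$ for all $x$. Hence
$$\frac{\max_tm_t}{\min_tm_t}\le\Big(\frac{1+\sqrt2q}{1-\sqrt2q}\Big)^r\le e^{4qr}.$$
It follows that $\sum_t\pi_tN_tN_t'\preceq\rho_*^2I$, where $\rho_*=q\min(1,\sqrt b\,e^{2qr})$.

*The population matrix.* Let $k_0=\lambda_{\min}(K)$ and $J=k_0K^{-1}$. Then $\|J\|=1$ and $\|J-I\|\le\nu/\tau$. The Woodbury identity gives
$$A_t=(\tau I-\tau^2K^{-1})+JB_tL_tB_t'J,\qquad L_t=(\tau/k_0)^2\big(\Lambda^{-1}+B_t'K^{-1}B_t\big)^{-1}.$$
The eigenvalues of the first term differ by at most $\nu$. The singular values of $B_t$ lie in $[3/4,5/4]$, so $I/12\preceq L_t\preceq4\tau I$. Finally, $JB_t=P+(J-I)P+JN_t$.

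Thus $12\bar A$ has the form in Proposition A.2, with $(f,\rho,\gamma,\delta)$ replaced by
$$(48\tau,\ \ \rho_*+\nu/\tau,\ \ 6\nu,\ \ 12\nu).$$
The corresponding $\Gamma$ is at least $1/2$. By part 1 and (1), $\bar A$ has eigen-gap at least $1/24$, and its top eigenspace is within $C(\nu+\sqrt\tau\rho_*)$ of $P$.

*The sampling error.* We have $0\preceq Y_t\preceq\tau I$, so $\sum_t\mathbb EY_t^2\preceq\tau\sum_tm_tA_t\preceq\tau^2ZI$. By Freedman's inequality, with probability at least $1-n^{-10}$,
$$\Big\|Z^{-1}\sum_tY_t-\bar A\Big\|\le C\tau\Big(\sqrt{\frac{\log n}Z}+\frac{\log n}Z\Big)\le C\tau\sqrt{\frac{V_\tau\log n}\alpha}.$$
Now apply (5). ∎

*Proof of Theorem 2.9.* It suffices to treat $r=2k+1$ and $n=2k+2$. One can append a noiseless signal coordinate if $r$ is even, and zero coordinates if $n$ is larger. Put $m=\lfloor\rho^2k/72\rfloor\ge1$ and $f_0=18/\rho^2$, and assume $f\ge f_0$.

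*Step 1: a symmetric law.* Take independent $g\sim N(0,I_k)$, $h\sim N(0,1)$, and $\xi$ uniform on the unit sphere of $\mathbb R^k$. Independently, let $s_1,s_2$ be i.i.d. on $[-1,1]$. Define
$$X=\Big(\sqrt{f_0(1+s_1)}\,g,\ \ \sqrt{1-s_2}\,h,\ \ \sqrt{1-s_1}\,\xi'g\Big)\in\mathbb R^{k+2}.$$
Let $\tilde X$ be $X$ with its last two coordinates exchanged.

Suppose first that $(1+s_j)/2\sim\mathrm{Beta}(k/4,k/4)$. By the beta–gamma identity, $(1+s_1)\|g\|^2$ and $(1-s_1)\|g\|^2$ are independent. They are independent of $g/\|g\|$, and $\xi'g/\|g\|$ is independent of $(g,s_1)$. The three blocks of $X$ are therefore independent. The last two have the same law, because $\xi'g\sim N(0,1)$. Thus $X$ and $\tilde X$ have the same law.

*Step 2: bounded multipliers.* Now replace the law of $s_j$ by its $m$-point Gauss quadrature rule. This is a probability law with the same moments up to degree $2m-1$. Its nodes are the eigenvalues of the $m\times m$ Gegenbauer Jacobi matrix [18]. With $\lambda=k/4-1/2$, that matrix has zero diagonal and squared off-diagonal entries
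$$\frac{j(j+2\lambda-1)}{4(j+\lambda)(j+\lambda-1)}\le\frac{2m}k,\qquad 1\le j<m .$$
Hence $|s_j|\le\sqrt{8m/k}\le\rho/3$.

By sign symmetry, a monomial in $X$ has conditional mean zero given $s_1,s_2$, unless its degree in each block is even. If its total degree is at most $2m$, its conditional mean is therefore a polynomial of degree at most $m$ in $s_1,s_2$. Consequently, $X$ and $\tilde X$ still have equal moments up to order $2m$.

*Step 3: smoothing.* Let $p$ and $\tilde p$ be the densities of $X$ and $\tilde X$ after adding independent $N(0,\sigma^2I)$ noise. Let $\varphi$ be the density of that noise, and let $X^*$ be an independent copy of $X$. Cauchy–Schwarz and a Gaussian integral give
$$4\,\mathrm{TV}(p,\tilde p)^2\le\int\frac{(p-\tilde p)^2}{\varphi}
=\sum_{j\ge0}\frac{\|\mathbb EX^{\otimes j}-\mathbb E\tilde X^{\otimes j}\|_F^2}{j!\,\sigma^{2j}}
\le4\sum_{j>2m}\frac{\mathbb E\langle X,X^*\rangle^j}{j!\,\sigma^{2j}} .$$
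Here we used $\mathbb E\langle X,X^*\rangle^j=\|\mathbb EX^{\otimes j}\|_F^2=\|\mathbb E\tilde X^{\otimes j}\|_F^2\ge0$.

Given $(s_1,s_2,\xi)$, the vector $X$ is centered Gaussian with covariance at most $2f_0I$. Hence
$$\mathbb E\exp\big(\langle X,X^*\rangle/(4f_0)\big)\le(4/3)^{(k+2)/2}\le4^k .$$
For $\sigma^2\ge4f_0$, the series therefore converges, and
$$\mathrm{TV}(p,\tilde p)\le2^k\,(4f_0/\sigma^2)^m . \tag{12}$$

*Step 4: the two models.* Let $g_0\sim N(0,I_k)$, and let $\Xi$ be a $(k+2)\times k$ matrix with i.i.d. $N(0,1/k)$ entries, both independent of everything else. In the first model, $P$ spans the first $2k+1$ coordinates, and
$$a=\big(\sqrt f\,g_0,\ \sqrt{f_0}\,g,\ h\big),\qquad y=\big(\sqrt f\,g_0,\ X+f^{1/4}\Xi g_0\big).$$
Thus $y=(P+N)a$, where $N$ depends only on $(s_1,s_2,\xi,\Xi)$ and
$$\|N\|\le f^{-1/4}\|\Xi\|+\max_j|s_j|+\sqrt{2/f_0}\le f^{-1/4}\|\Xi\|+2\rho/3 .$$
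Draw the $N_t$ independently from this prior. The second model exchanges the last two coordinates. The two subspaces are at angle $\pi/2$.

Given $g_0$, the term $f^{1/4}\Xi g_0$ is $N(0,\sigma^2I)$ with $\sigma^2=\sqrt f\,\|g_0\|^2/k$. The chi-square Chernoff bound gives $\Pr(\sigma^2\le f^{1/4})\le(ef^{-1/4})^{k/2}$. Moreover, $2m\le k\le144m/\rho^2$. By (12), for $f\ge f_1(\rho)$, the two single-sample mixture laws have total variation distance at most
$$(ef^{-1/4})^{k/2}+2^k(4f_0f^{-1/4})^m\le f^{-m/5}.$$
After increasing $f_1(\rho)$, the Gaussian norm bound also gives $\Pr(\|N\|>\rho)\le f^{-m/5}$.

Let $\alpha\le f^{m/6}$, and take $f_1(\rho)$ large enough that $\alpha f^{-m/5}\le0.1$. The two $\alpha$-sample laws are then within $0.1$ in total variation. Under the equal mixture of the two models, every estimator has error at least $\pi/4$ with probability at least $0.45$. Inadmissible sequences $(N_t)$ have prior probability at most $0.1$. Some fixed admissible Gaussian model therefore has error probability at least $0.35$. Since $m/6\ge c\rho^2r$, the theorem follows. ∎
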